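\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks
\onecolumn
\begin{document}

\title{A Short Proof of the Fundamental Limits of Coded Linear Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a linear transform is split into $n$ blocks and computed by $m=n+s$ workers, any $s$ of which may straggle. Wang, Liu, Shroff and Yang proved that their \emph{diagonal code}, with coefficients drawn at random from a set of size at least $2n^2\binom{m}{n}$, attains both the optimum recovery threshold $n$ and the optimum computation load $n(s+1)$ with probability at least $1/2$. We give a one-paragraph proof of this theorem. A single cofactor expansion replaces Hall's theorem, the Edmonds matrix and the Schwartz--Zippel lemma. It also shows that a set of $2\binom{m}{n}$ nonzero values is enough. Separately, we give short proofs for their two \emph{random codes}, for coefficient sets of size $\omega(n)$. In that setting, for each fixed integer $d\geq2$, the $(2,d)$-cross code has probabilistic recovery threshold $n$ if and only if $s^d=o(n^{d-1})$.
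\end{abstract}

\section{Introduction}

In this paper, we revisit the problem of computing a linear transform $\mathbf{y}=\mathbf{Ax}$ on a cluster in which some workers, the ``stragglers'', are slow or fail. Coded computation~\cite{lee,dutta,tandon,yu} cuts $\mathbf{A}$ into $n$ blocks and gives each of $m$ workers a linear combination of them. A good code lets the master decode from few workers, which is measured by the \emph{recovery threshold}. It also uses few blocks in the combinations, which is measured by the \emph{computation load}.

The main theorem of Wang, Liu, Shroff and Yang~\cite{wang} (see also~\cite{wang2}) says that the two quantities can be minimized together. The threshold is at least $n$, and tolerating $s$ stragglers costs a load of at least $n(s+1)$. For $m=n+s$, both bounds are met by the \emph{$s$-diagonal code}, a band matrix with random entries from a finite set $S$. This holds with probability at least $1/2$ once $|S|\geq 2n^2\binom{m}{n}$. The proof attaches a bipartite graph to each set of $n$ workers, verifies Hall's condition, passes from a perfect matching to a nonzero determinant polynomial, and applies the Schwartz--Zippel lemma. This leads to the following question.

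\emph{Can the optimality of the diagonal code be read directly from its coding matrix?}

The related proofs that we know follow one of two routes. The first is the matching route above, which Das, Ramamoorthy, Love and Brinton~\cite{das1,das2} also use for cyclic supports of low weight. The second is algebraic. The shifts of the generator polynomial of a cyclic maximum distance separable (MDS) code form an explicit band matrix, as in the gradient codes of Raviv, Tamo, Tandon and Dimakis~\cite{raviv}. This route exhibits one good choice of coefficients. To reach random coefficients from an arbitrary set $S$, one still has to add the Schwartz--Zippel lemma.

We show that neither route is needed. List any $n$ rows of the band matrix in their natural order. Then every diagonal entry of the resulting square matrix is one of the random coefficients. If one leading minor is nonzero, at most one value of the next diagonal entry makes the next leading minor vanish. A union bound completes the proof (Theorem~\ref{thm:main}). Since different sets of workers share leading minors, the same argument removes the factor $n^2$ from the required size of $S$ when $0\notin S$ (Corollary~\ref{cor:small}).

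Both ingredients are elementary and have precedents. Solving for one variable with the others fixed is the basic step in the proof of the Schwartz--Zippel lemma~\cite{schwartz}. Recognizing the nontrivial minors by their diagonal entries is familiar for totally positive band matrices~\cite{deboor} and for superregular triangular matrices~\cite{grs}. Our contribution is the direct proof that they yield.

Moreover, we simplify the analysis of the two random codes of~\cite{wang}, assuming $|S|/n\to\infty$. This part is not needed for the main theorem. For the \emph{$(2,d)$-cross code} with $s=\Theta(n^\alpha)$ stragglers, $0\leq\alpha<1$, the result of~\cite{wang} takes $d=2/(1-\alpha)$. We show that a fixed integer $d\geq 2$ works exactly when $d>1/(1-\alpha)$. The proof keeps the minimal Hall obstructions used by Walkup~\cite{walkup} and in~\cite{wang}, but a coupling and the binomial theorem replace the hypergeometric sums and Stirling estimates.

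\section{Problem Formulation}

We use the model of~\cite{wang} and write $[n]=\{1,\ldots,n\}$. The matrix $\mathbf{A}\in\mathbb{R}^{r\times t}$ consists of $n$ row blocks $\mathbf{A}_1,\ldots,\mathbf{A}_n$ of equal size. There are $m=n+s$ workers, where $n\geq1$ and $s\geq0$.

\begin{definition}
\emph{(Coded computation strategy)} A strategy is a matrix $\mathbf{M}=[m_{ij}]\in\mathbb{R}^{m\times n}$. Worker $i$ holds $\tilde{\mathbf{A}}_i=\sum_{j}m_{ij}\mathbf{A}_j$ and sends $\tilde{\mathbf{A}}_i\mathbf{x}$ to the master.
\end{definition}

\begin{definition}
\emph{(Recovery threshold and computation load)} The recovery threshold $\kappa(\mathbf{M})$ is the least $k$ such that the results of any $k$ workers determine $\mathbf{Ax}$, for all inputs. It is infinite if there is no such $k$. The computation load $l(\mathbf{M})$ counts the nonzero entries of $\mathbf{M}$.
\end{definition}

For $U\subseteq[m]$, let $\mathbf{M}^U$ be the submatrix formed by the rows in $U$. Then
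\begin{equation}\label{eq:rank}
\text{the workers in $U$ determine $\mathbf{Ax}$}\quad\Longleftrightarrow\quad\operatorname{rank}\mathbf{M}^U=n.
\end{equation}
Indeed, if the rank is $n$, a left inverse of $\mathbf{M}^U$ decodes. Otherwise, take $\mathbf{z}\neq\mathbf{0}$ with $\mathbf{M}^U\mathbf{z}=\mathbf{0}$, and put $\mathbf{A}_j=z_j\mathbf{B}$ where $\mathbf{Bx}\neq\mathbf{0}$. The workers in $U$ return zero, as they do for $\mathbf{A}=\mathbf{0}$, although $\mathbf{Ax}\neq\mathbf{0}$.

\section{Diagonal Code and a Short Proof of its Optimality}

In this section, we recall the two lower bounds and the code, and then prove that the code meets both bounds.

\subsection{Lower Bounds on Recovery Threshold and Computation Load}

The following are Theorems~1 and~2 of~\cite{wang}; see~\cite{yu,dutta,tandon} for earlier forms. We include the usual argument for completeness.

\begin{theorem}\label{thm:lower}
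\emph{(Lower bounds)} Every strategy has $\kappa(\mathbf{M})\geq n$. Every strategy that tolerates any $s$ stragglers has $l(\mathbf{M})\geq n(s+1)$.
\end{theorem}
\begin{proof}
Apply (\ref{eq:rank}). Fewer than $n$ rows cannot have rank $n$. A column with at most $s$ nonzero entries becomes zero after $s$ suitable rows are deleted.
\end{proof}

\subsection{Diagonal Code}

\begin{definition}\label{def:diag}
\emph{($s$-diagonal code~\cite{wang})} Let $S\subset\mathbb{R}$ be finite and nonempty. The entries $m_{ij}$ with $j\leq i\leq j+s$ are independent and uniform on $S$. All other entries are zero.
\end{definition}

The next example shows the idea of the proof.

\textbf{Example 1:} Let $n=3$ and $s=2$, and suppose that workers $1$ and $5$ straggle. The master has to invert
\begin{equation*}
\mathbf{M}^{\{2,3,4\}}=\begin{bmatrix}
\boxed{m_{21}} & m_{22} & 0\\
m_{31} & \boxed{m_{32}} & m_{33}\\
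0 & m_{42} & \boxed{m_{43}}
\end{bmatrix}.
\end{equation*}
Fix the unboxed entries and draw the boxed ones in order. Each has to avoid just one value to keep the corresponding leading minor nonzero.

\subsection{Optimality of Diagonal Code}

\begin{theorem}\label{thm:main}
\emph{(Main theorem)} Let $m=n+s$. With probability at least $1-n\binom{m}{n}/|S|$, the $s$-diagonal code satisfies
\begin{equation*}
\kappa(\mathbf{M})=n\qquad\text{and}\qquad l(\mathbf{M})=n(s+1).
\end{equation*}
In particular, under the hypothesis $|S|\geq2n^2\binom{m}{n}$ of~\cite[Theorem~3]{wang}, this probability is at least $1-\frac{1}{2n}\geq\frac12$.
\end{theorem}

\begin{proof}
For $j\in[n]$ and a $j$-element set $I\subseteq[j+s]$, let $D(I)$ be the minor of $\mathbf{M}$ on rows $I$ and columns $[j]$. Put $D(\emptyset)=1$. The last row $i=\max I$ satisfies $j\leq i\leq j+s$, so the corner entry $m_{ij}$ is uniform on $S$, and $I'=I\setminus\{i\}$ is a $(j-1)$-element subset of $[j-1+s]$. Expansion along this row gives
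\begin{equation}\label{eq:expand}
D(I)=m_{ij}\,D(I')+R,
\end{equation}
where neither $D(I')$ nor $R$ involves $m_{ij}$. Once the other entries are fixed, the event
\begin{equation*}
E_I=\{D(I')\neq0,\ D(I)=0\}
\end{equation*}
therefore holds for at most one value of $m_{ij}$, so $\mathbb{P}(E_I)\leq1/|S|$. There are $\sum_{j=1}^n\binom{j+s}{s}\leq n\binom{m}{n}$ sets $I$. Hence, with the stated probability, no $E_I$ occurs, and then every $D(I)$ is nonzero by induction on $j$. The case $j=n$ says that any $n$ rows of $\mathbf{M}$ are independent, so $\kappa(\mathbf{M})\leq n$ by (\ref{eq:rank}). Also $l(\mathbf{M})\leq n(s+1)$ by construction, and Theorem~\ref{thm:lower} turns both inequalities into equalities.
\end{proof}

Discarding the events that cannot occur gives a better bound.

\begin{corollary}\label{cor:small}
If $s\geq1$ and $0\notin S$, the conclusion of Theorem~\ref{thm:main} fails with probability at most $\big(\binom{m}{n}-n-1\big)/|S|$.
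\end{corollary}
\begin{proof}
If $i=j$ or $i=j+s$, then $m_{ij}$ is the only nonzero entry in the last column or the last row of the minor, respectively. Thus $R=0$ in (\ref{eq:expand}) and $E_I$ is impossible. The number of remaining sets is $\sum_{j=1}^n\big(\binom{j+s-1}{j}-1\big)=\binom{m}{n}-1-n$.
\end{proof}

So $2\binom{m}{n}$ nonzero values give success probability at least $1/2$, the case $s=0$ being trivial. For $s=1$ the failure bound is zero, and the choice $S=\{1\}$ recovers~\cite[Corollary~1]{wang}.

\begin{remark}
Taking $m=n+s$ loses nothing. If $m>n+s$, Definition~\ref{def:diag} produces a zero row, and threshold $n$ is impossible. If $n\leq m<n+s$, the proof that $\kappa(\mathbf{M})=n$ in Theorem~\ref{thm:main} applies with $m-n$ in place of $s$, since it never uses that the entries outside the band vanish.
\end{remark}

\section{Random Codes: Short Proofs and a Sharp Limit}

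\subsection{Probabilistic Recovery Threshold}

The load can be lowered if each given set of $n$ workers only has to decode with high probability. From now on $n\to\infty$, and $s$ and $S$ may depend on $n$.

\begin{definition}
\emph{(Probabilistic recovery threshold)} A random strategy $\mathbf{M}$ has probabilistic recovery threshold $n$ if $\mathbb{P}(\det\mathbf{M}^U=0)\to0$, uniformly over the $n$-element sets $U\subseteq[m]$.
\end{definition}

Both random codes of~\cite{wang} first select a set of positions of $\mathbf{M}$. They fill these positions with independent uniform elements of $S$, and put zeros elsewhere. Let $G^U$ be the bipartite graph between the rows in $U$ and the $n$ columns whose edges are the selected positions.

\begin{lemma}\label{lm:rank}
For such a code and $|U|=n$,
\begin{equation*}
\mathbb{P}(\det\mathbf{M}^U=0)\leq\mathbb{P}(G^U\text{ has no perfect matching})+n/|S|.
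\end{equation*}
\end{lemma}
\begin{proof}
Condition on a graph $G^U$ that has a perfect matching, and permute the columns to put the matching on the diagonal. As in (\ref{eq:expand}), each of the $n$ leading minors is the first one to vanish with probability at most $1/|S|$.
\end{proof}

\subsection{Analysis of Random Codes}

\begin{definition}
\emph{($p$-Bernoulli code~\cite{wang})} Every position is selected independently with probability $p$.
\end{definition}

\begin{theorem}\label{thm:ber}
Let $|S|/n\to\infty$ and $p\geq2\ln(n)/n$. For any $s$, the $p$-Bernoulli code has probabilistic recovery threshold $n$.
\end{theorem}

This is~\cite[Theorem~4]{wang}, and the matching statement behind it is due to Erd\H{o}s and R\'enyi~\cite{er}. The Appendix contains a short calculation that proves it.

\begin{definition}
\emph{($(d_1,d_2)$-cross code~\cite{wang})} Every row chooses a uniformly random set of $d_1$ of its positions, and every column chooses a uniformly random set of $d_2$ of its positions. All choices are independent. A position is selected if its row or its column chooses it.
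\end{definition}

\begin{theorem}\label{thm:cross}
Fix an integer $d\geq2$, and let $|S|/n\to\infty$. The $(2,d)$-cross code has probabilistic recovery threshold $n$ if and only if $s^d=o(n^{d-1})$.
\end{theorem}

This contains both cases of~\cite[Theorem~5]{wang}. The condition holds for $d=3$ and polylogarithmic $s$. For $s=\Theta(n^\alpha)$ with $0\leq\alpha<1$, it reads $d>1/(1-\alpha)$, which holds for $2/(1-\alpha)$ rounded in either direction. The statements on random codes in~\cite{wang} leave $|S|$ unspecified, but their proofs use $|S|>n^2$. Theorem~\ref{thm:cross} also shows that the $(2,2)$-cross code used in the experiments of~\cite{wang} works exactly when $s=o(\sqrt n)$.

The proof, given in the Appendix, avoids the degree distribution that the stragglers induce on the columns. Each column keeps only two of its choices that lie in $U$, and very few columns have fewer than two. What remains is the following version of Walkup's theorem~\cite{walkup}, which we prove from Hall's theorem.

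\begin{lemma}\label{lm:picks}
Consider two sides of $n$ vertices each. Independently, each vertex is allotted one pick with probability at most $\varepsilon$, and two picks otherwise. The picks are independent uniform vertices of the opposite side, with repetition allowed, and each vertex is joined to its picks. If $\varepsilon=o(n^{-1/2})$, the resulting graph has a perfect matching with probability tending to $1$.
\end{lemma}

The case $\varepsilon=0$ gives Walkup's theorem on $2$-out bipartite graphs. A different model with one or two picks, in which the second pick goes to rarely chosen vertices, is studied in~\cite{kop}.

\appendix

This appendix concerns only the random codes. In a bipartite graph with $n$ vertices on each side, call a subset $X$ of one side \emph{deficient} if its neighborhood $N(X)$ is smaller than $X$. Hall's theorem~\cite{hall} says that such a graph has a deficient set whenever it has no perfect matching. We use the following standard consequence, versions of which appear in~\cite{walkup,wang}.

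\begin{lemma}\label{lm:hall}
If the graph has no perfect matching, then for some $1\leq k\leq(n+1)/2$ there is a $k$-element subset $X$ of one side such that $|N(X)|=k-1$ and every vertex of $N(X)$ has at least two neighbors in $X$.
\end{lemma}
\begin{proof}
Take a smallest deficient set $X$, over both sides, and let $k=|X|$. For each $u\in X$ we have $|N(X\setminus\{u\})|\geq k-1\geq|N(X)|$. Hence $N(X\setminus\{u\})=N(X)$, and this set has size $k-1$. In particular, no vertex has $u$ as its only neighbor in $X$. The $n-k+1$ vertices of the opposite side outside $N(X)$ have at most $n-k$ neighbors. They form a deficient set, so $k\leq n-k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ber}}

By Lemma~\ref{lm:hall} and $1-p\leq n^{-2/n}$, the probability that $G^U$ has no perfect matching is at most
\begin{equation*}
2\sum_{1\leq k\leq(n+1)/2}\binom{n}{k}\binom{n}{k-1}(1-p)^{k(n-k+1)}
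\leq\frac2n\sum_{1\leq k\leq(n+1)/2}\frac{\big(n^{2(k-1)/n}\big)^k}{k!\,(k-1)!}
\overset{(a)}{\leq}\frac2n\sum_{k\geq1}\frac{(2e)^k}{(k-1)!}=O\Big(\frac1n\Big).
\end{equation*}
Step (a) uses $k^k\leq e^kk!$ and the convexity bound $n^\tau\leq1+\tau(n-1)\leq2k$ for $\tau=2(k-1)/n\in[0,1]$. Lemma~\ref{lm:rank} completes the proof.

\subsection{Proof of Lemma~\ref{lm:picks}}

Let $n\geq3$. No vertex is isolated, so in Lemma~\ref{lm:hall} we may assume $2\leq k\leq(n+1)/2$. Put $\theta=k/n\leq2/3$. Fix a $k$-element set $X$ on one side and a $(k-1)$-element set $Y$ on the other, and let $Z$ be the complement of $Y$ in its side. For $X$ to be as in Lemma~\ref{lm:hall} with $N(X)=Y$, three events must occur:
\begin{itemize}
\item $F_1$: all picks made by $Z$ avoid $X$;
\item $F_2$: all picks made by $X$ lie in $Y$;
\item $F_3$: every vertex of $Y$ has at least two neighbors in $X$.
\end{itemize}
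The event $F_1$ is independent of $F_2\cap F_3$, and
\begin{equation}\label{eq:F1}
\mathbb{P}(F_1)\leq\big[(1-\theta)^2+\varepsilon\theta(1-\theta)\big]^{n-k+1}\leq(1-\theta)^{2(n-k+1)}e^{3\varepsilon k}.
\end{equation}
Let $J$ be the number of vertices of $X$ that have only one pick. Then
\begin{equation}\label{eq:F2}
\mathbb{P}(F_2,\ J=j)\leq\binom{k}{j}\varepsilon^j\theta^{2k-j}\leq\theta^{2k}\,\frac{(n\varepsilon)^j}{j!}.
\end{equation}
Given $F_2$ and $J=j$, the $2k-j$ picks made by $X$ are independent and uniform on $Y$, and the picks made by $Y$ are unaffected. We bound the conditional probability $q_j$ of $F_3$ in two ways.

\textbf{First bound.} Write $Y=\{v_1,\ldots,v_{k-1}\}$. For $i=1,\ldots,\lfloor k/2\rfloor-1$ in turn, reveal which picks of $X$ equal $v_i$, and reveal the first pick of $v_i$. Before step $i$, the at most $2k$ picks of $X$ not yet located are independent and uniform on $\rho=k-i\geq k/2+1$ vertices. They all miss $v_i$ with probability at least $(1-1/\rho)^{4(\rho-1)}\geq e^{-4}$. Independently, the first pick of $v_i$ misses $X$ with probability at least $1/3$. If both happen, $v_i$ has at most one neighbor in $X$. Therefore $q_j\leq\gamma^{k/2-2}$, where $\gamma=1-e^{-4}/3$.

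\textbf{Second bound.} The event $F_3$ needs $2k-2$ edges between $X$ and $Y$, and the picks of $X$ supply at most $2k-j$. So at least $(j-2)_+=\max\{j-2,0\}$ of the at most $2k$ picks made by $Y$ must lie in $X$. A union bound gives $q_j\leq(2k\theta)^{(j-2)_+}$.

The geometric mean of the two bounds gives $q_j\leq\gamma^{k/4-1}\big(k\sqrt{2/n}\big)^{(j-2)_+}$. Multiplying by (\ref{eq:F2}) and summing over $j$, we obtain
\begin{equation}\label{eq:F23}
\mathbb{P}(F_2\cap F_3)\leq\theta^{2k}\gamma^{k/4-1}\Big(1+n\varepsilon+(n\varepsilon)^2e^{\varepsilon k\sqrt{2n}}\Big)
\leq\theta^{2k}\gamma^{k/4-1}(1+n\varepsilon)^2e^{\varepsilon k\sqrt{2n}}.
\end{equation}
There are $2\binom{n}{k}\binom{n}{k-1}$ pairs $(X,Y)$. Both $\binom{n}{k}\theta^k(1-\theta)^{n-k}$ and $\binom{n}{k-1}\theta^{k-1}(1-\theta)^{n-k+1}$ are binomial probabilities, hence at most $1$. Thus
\begin{equation}\label{eq:binom}
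\binom{n}{k}\binom{n}{k-1}\theta^{2k}(1-\theta)^{2(n-k+1)}\leq\theta(1-\theta)\leq\frac kn.
\end{equation}
By (\ref{eq:F1}), (\ref{eq:F23}) and (\ref{eq:binom}), the probability that there is no perfect matching is at most
\begin{equation*}
\frac{2(1+n\varepsilon)^2}{n}\sum_{k\geq2}k\,\gamma^{k/4-1}e^{\varepsilon k(3+\sqrt{2n})}.
\end{equation*}
Since $\varepsilon\sqrt n\to0$, we have $e^{\varepsilon(3+\sqrt{2n})}\leq\gamma^{-1/8}$ for large $n$, so the series is bounded. The factor in front of it tends to zero, which proves the lemma.

\subsection{Proof of Theorem~\ref{thm:cross}}

By symmetry, $\mathbb{P}(\det\mathbf{M}^U=0)$ is the same for all $n$-element sets $U$. Fix one, and put $\sigma=s/m$.

\textbf{Case 1:} $s^d=o(n^{d-1})$, so that $\sigma=o(n^{-1/d})$. A uniformly random $d$-element set can be generated by making independent uniform draws until $d$ distinct values have appeared. It then contains the first $d$ draws. We may therefore pass to a subgraph in which each row makes two independent uniform draws from $[n]$, and each column makes $d$ independent uniform draws from $[m]$.

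Each row of $U$ takes its two draws as its picks. Each column takes its first two draws that lie in $U$, or the only one if there is just one. A column with no draw in $U$ receives one artificial pick, independent and uniform on $U$. Conditionally on which draws lie in $U$, all these picks are independent and uniform. A column has only one pick exactly when at least $d-1$ of its draws miss $U$, which has probability at most
\begin{equation*}
\varepsilon=d\sigma^{d-1}=o\big(n^{-(d-1)/d}\big)=o(n^{-1/2}).
\end{equation*}
By Lemma~\ref{lm:picks}, the graph of picks has a perfect matching with probability $1-o(1)$. This graph is contained in $G^U$ unless an artificial pick was made, which has probability at most $n\sigma^d=o(1)$. Lemma~\ref{lm:rank} now gives $\mathbb{P}(\det\mathbf{M}^U=0)\to0$.

\textbf{Case 2:} $s^d=\Omega(n^{d-1})$ along a subsequence. Along it, $s\to\infty$ and $\sigma^d=\Omega(1/n)$. Let $W\leq n$ be the number of columns chosen by no row of $U$. For large $n$ we have $\mathbb{E}[W]=n(1-2/n)^n\geq n/10$, and hence $\mathbb{P}(W\geq n/20)\geq1/20$. Given the choices of the rows, each of these $W$ columns independently makes all its own choices outside $U$ with probability
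\begin{equation*}
\binom{s}{d}\Big/\binom{m}{d}=(1-o(1))\,\sigma^d=\Omega(1/n).
\end{equation*}
So, along the subsequence, $\mathbf{M}^U$ has a zero column with probability bounded away from zero, and the code does not have probabilistic recovery threshold $n$.

\end{document}
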